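\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\GB}{G^*_{\text{Bethe}}}
\newcommand{\Spost}{S_{\text{post}}}

\title{Convergence of Generalized Belief Propagation\\
on Graphs with Motifs without Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chen and Vasal studied generalized belief propagation for ferromagnetic Ising
models with three-spin interactions. Their theorem says that the all-ones
initialization leads to the largest fixed point, and that this point maximizes
their dual Bethe free energy among the post-fixpoints above a threshold $x^*$.
Their proof rests on a Hessian estimate. In this paper, we prove the theorem
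from one elementary inequality at each vertex. The proof works for every value
of $x^*$, including zero. We also treat the standard Bethe free energy, which
differs from theirs in one coefficient and for which a threshold is necessary.
\end{abstract}

\section{Introduction}

An Ising model is a distribution on binary variables whose log-density is a sum
of local interactions. Its marginals and partition function are hard to compute
in general, and variational methods replace them by the solution of an
optimization problem. Belief propagation (BP) \cite{pearl} is the usual
algorithm for one such problem, the Bethe approximation. On a graph with loops,
BP may have several fixed points. One therefore wants to know which of them the
algorithm selects, and in what sense that point is optimal.

\medskip
\noindent\textbf{Related work and our contribution}
\medskip

\citet{yedidia} identify the fixed points of BP with the stationary points of
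the Bethe free energy. For pairwise ferromagnets, \citet{dembo} prove convergence
in a positive field using monotonicity and concavity, and \citet{koehler} proves
that the all-ones initialization reaches the global optimum. \citet{yoon} extend
BP to graphs with motifs. \citet[Theorem~1]{chen} carry Koehler's argument over
to three-spin interactions, and theirs is the only earlier proof of that theorem
known to us. They estimate the Hessian of the update to obtain concavity along
non-negative directions above a threshold $x^*$. They then show that a line
segment stays in the set of post-fixpoints, and integrate the gradient of the
dual free energy along it.

Our proof (Theorem~\ref{thm:main}) keeps the standard monotone iteration used in
\cite{dembo,koehler,chen} and replaces the rest by a local comparison. When the
messages are raised to the fixed point, the term of each vertex gains a definite
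amount from each of its triangles. The gains at two vertices of a triangle
already pay for the term of that triangle. No second derivative, threshold, or
geometry of the post-fixpoints is needed, and optimality follows on a larger set.

The functional of \cite{chen} subtracts each triangle term once, whereas the
standard Bethe free energy subtracts it twice, and the argument just described
uses the former coefficient. In Section~\ref{sec:standard}, which is not needed
for Theorem~\ref{thm:main}, we prove the theorem for the standard functional too.
There we combine a coordinate-wise ascent property taken from
\cite{koehler,chen} with the scaling method of \citet{krasnoselskii} for
uniqueness of fixed points. None of our proofs assumes a result from these works.

\section{Ising Models on Graphs with Triangle Motifs}

Consider a finite set of vertices and a family of triangles $a=\{i,j,k\}$, and
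let $\partial i$ be the set of triangles containing $i$. The model is
\[
P(X)\propto\exp\Big(\sum_i h_iX_i+\sum_{a=\{i,j,k\}}J_aX_iX_jX_k\Big),
\qquad X_i\in\{\pm1\}.
\]
We always assume that it is \emph{ferromagnetic}: $h_i\ge0$ and $J_a\ge0$. Put
$\theta_a=\tanh J_a\in[0,1)$.

There is a message $\nu_{i\to a}\in[-1,1]$ for each pair $i\in a$ (written
$\nu_{i\to jk}$ in \cite{chen}), and $n$ denotes the number of messages.
Inequalities between vectors are coordinate-wise. For $a=\{i,j,k\}$, let
\[
p_{a\to i}(\nu)=\theta_a\,\nu_{j\to a}\,\nu_{k\to a}.
\]
We write
\[
x\oplus y=\tanh(\tanh^{-1}x+\tanh^{-1}y)=\frac{x+y}{1+xy}.
\]
On $(-1,1)$ this operation is associative, commutative, and increasing in each
argument. Generalized BP is the iteration $\nu^{(\ell+1)}=\phi(\nu^{(\ell)})$,
where
\begin{equation}\label{eq:bp}
\phi(\nu)_{i\to a}=\tanh h_i\oplus
\bigoplus_{b\in\partial i\setminus\{a\}}p_{b\to i}(\nu).
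\end{equation}
For $t\in[0,1]$ and $x,y\in[0,1)$ we have
$tx\oplus ty=t(x+y)/(1+t^2xy)\ge t(x\oplus y)$. By induction, for
$x_m,y_m\in[0,1)$,
\begin{equation}\label{eq:scale}
y_m\ge tx_m\ \text{ for all } m
\quad\Longrightarrow\quad
\bigoplus_m y_m\ge t\bigoplus_m x_m .
\end{equation}

\section{Dual Bethe Free Energy}

For $p\in[0,1)^{\partial i}$, define
\[
f_i(p)=\log\Big[e^{h_i}\prod_{b\in\partial i}(1+p_b)
+e^{-h_i}\prod_{b\in\partial i}(1-p_b)\Big],
\qquad
r_{i,a}(p)=\tanh h_i\oplus\bigoplus_{b\in\partial i\setminus\{a\}}p_b .
\]
With $A_\pm=e^{\pm h_i}\prod_{b\ne a}(1\pm p_b)$, we have
$r_{i,a}=(A_+-A_-)/(A_++A_-)$. Hence
\begin{equation}\label{eq:cavity}
f_i(p)=\log(A_++A_-)+\log\big(1+p_a\,r_{i,a}(p)\big),
\end{equation}
where $A_\pm$ and $r_{i,a}$ do not depend on $p_a$.

The dual Bethe free energy of \cite{chen} is
\begin{equation}\label{eq:G}
\GB(\nu)=\sum_iF_i(\nu)-\sum_aF_a(\nu),
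\end{equation}
where
\[
F_i(\nu)=f_i\big((p_{b\to i}(\nu))_{b\in\partial i}\big),
\qquad
F_a(\nu)=\log\Big(1+\theta_a\prod_{i\in a}\nu_{i\to a}\Big).
\]
(A sign is misprinted in \cite[Corollary~1]{chen}. Remark~\ref{rem:forms} covers
the printed form as well.) For a threshold $x^*\in[0,1)$, the set of
\emph{post-fixpoints} is
\[
\Spost=\{\nu\in[x^*,1]^n:\ \nu\le\phi(\nu)\}.
\]

\section{Optimization Landscape}

We begin with the usual monotonicity argument.

\begin{lemma}\label{lem:mono}
Started from $\nu^{(0)}=\mathbf 1$, the iterates decrease to a fixed point
$\nu^*\in[0,1)^n$. Every $\nu\in[0,1]^n$ with $\nu\le\phi(\nu)$, and every fixed
point of $\phi$, is at most $\nu^*$.
\end{lemma}

\begin{proof}
The map $\phi:[0,1]^n\to[0,1)^n$ is continuous and order-preserving, and
$\nu^{(1)}\le\nu^{(0)}$. So the iterates decrease, and their limit is a fixed
point. If $0\le\nu\le\phi(\nu)$ and $\nu\le\nu^{(\ell)}$, then
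$\nu\le\phi(\nu)\le\nu^{(\ell+1)}$. By induction, $\nu\le\nu^*$. A fixed point
$\mu$ with entries of any sign satisfies $|\mu|=|\phi(\mu)|\le\phi(|\mu|)$, so
$\mu\le|\mu|\le\nu^*$.
\end{proof}

Let $\tau_a=\theta_a\prod_{i\in a}\nu^*_{i\to a}$. The next lemma bounds the gain
at a single vertex.

\begin{lemma}\label{lem:vertex}
Fix a vertex $i$ and a vector $\nu\in[0,1]^n$. Suppose that
$p_{a\to i}(\nu)=\rho_a\,p_{a\to i}(\nu^*)$ with $\rho_a\in[0,1]$ for each
$a\in\partial i$. Then
\[
F_i(\nu^*)-F_i(\nu)\ \ge\ \sum_{a\in\partial i}
\frac12\log\frac{1+\tau_a}{1+\rho_a^2\,\tau_a}.
\]
\end{lemma}

\begin{proof}
Write $p^*_a=p_{a\to i}(\nu^*)$, and let $p_a(t)=\max(\rho_a,t)\,p_a^*$ for
$t\in[0,1]$. Along this path, $f_i$ goes from $F_i(\nu)$ to $F_i(\nu^*)$. Since
$p(t)\ge tp^*$ and $\tanh h_i\ge t\tanh h_i$, inequality \eqref{eq:scale} gives
\[
y_a:=p_a^*\,r_{i,a}(p(t))\ \ge\ t\,p_a^*\,r_{i,a}(p^*)
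=t\,p_a^*\,\nu^*_{i\to a}=t\,\tau_a .
\]
The coordinates moving at time $t$ are those with $\rho_a<t$, and for them
$p_a(t)=tp_a^*$. So by \eqref{eq:cavity}, for all but finitely many $t$,
\[
\frac{d}{dt}f_i(p(t))=\sum_{a:\,\rho_a<t}\frac{y_a}{1+t\,y_a}
\ \ge\ \sum_{a:\,\rho_a<t}\frac{t\,\tau_a}{1+t^2\tau_a}.
\]
Integrating the term of $a$ over $[\rho_a,1]$ gives the claim.
\end{proof}

Summing Lemma~\ref{lem:vertex} over the vertices yields the main theorem. As
$x^*$ is arbitrary, it contains \cite[Theorem~1]{chen}.

\begin{theorem}\label{thm:main}
Generalized BP started from the all-ones messages converges to a fixed point
$\nu^*$, and $\mu\le\nu^*$ for every fixed point $\mu$. Moreover,
\begin{equation}\label{eq:box}
\GB(\nu)\le\GB(\nu^*)\qquad\text{whenever }0\le\nu\le\nu^* .
\end{equation}
In particular, for any $x^*\in[0,1)$ such that $[x^*,1)^n$ contains a fixed
point,
\[
\GB(\nu^*)=\max_{\nu\in\Spost}\GB(\nu).
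\]
\end{theorem}

\begin{proof}
The first sentence is Lemma~\ref{lem:mono}. Let $0\le\nu\le\nu^*$, and write each
message of $\nu$ as the corresponding message of $\nu^*$ times a factor in
$[0,1]$. Sum Lemma~\ref{lem:vertex} over $i$, and group the right-hand side by
triangles.

A triangle $a$ whose messages have factors $\alpha\le\beta\le\gamma$ receives
three non-negative terms, with $\rho_a=\alpha\beta$, $\alpha\gamma$ and
$\beta\gamma$. Since $\alpha\gamma\le\beta$, we have
$(\alpha\beta)^2\le(\alpha\gamma)^2\le\alpha\beta\gamma$. So the first two terms
alone add up to at least
\[
\log\frac{1+\tau_a}{1+\alpha\beta\gamma\,\tau_a}=F_a(\nu^*)-F_a(\nu).
\]
This proves \eqref{eq:box}. Finally, Lemma~\ref{lem:mono} shows that every
$\nu\in\Spost$ satisfies $0\le\nu\le\nu^*$, and that $\nu^*\in\Spost$ if some
fixed point lies in $[x^*,1)^n$.
\end{proof}

\begin{remark}\label{rem:forms}
Inequality \eqref{eq:box} is preserved when a non-decreasing function is added to
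$\GB$. So Theorem~\ref{thm:main} holds for both formulas displayed in
\cite{chen}. Their Corollary~1 has a minus sign between the two products in
$F_i$, which adds
$\sum_i\log\big(\tanh h_i\oplus\bigoplus_{b\in\partial i}p_{b\to i}(\nu)\big)$
to \eqref{eq:G}, with $\log0=-\infty$. Their Lemma~1 uses unnormalized messages,
which adds a constant and $-\frac12\sum_a\sum_{i\in a}\log(1-\nu_{i\to a}^2)$.
\end{remark}

\section{The Standard Bethe Free Energy}\label{sec:standard}

Up to the constant $\sum_a\log\cosh J_a$, the standard expression for the Bethe
free energy in terms of messages \cite[Chapter~14]{mezard} is
\[
\widehat G(\nu)=\sum_iF_i(\nu)-2\sum_aF_a(\nu).
\]
For instance, a single triangle has $\log Z=\widehat G(\nu^*)+\log\cosh J_a$,
where $Z$ is the partition function. For $\widehat G$ the threshold matters, so
we give an explicit condition on it.

\begin{definition}
A number $x^*\in(0,1)$ is \emph{admissible} if, for each non-constant coordinate
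of $\phi$, the terms in \eqref{eq:bp} can be divided into two groups whose
$\oplus$-sums $u,v$ satisfy $3uv\ge1$ at $\nu=x^*\mathbf 1$, and hence on all of
$[x^*,1]^n$.
\end{definition}

In \cite{chen}, the threshold is chosen to make the update concave along
non-negative directions on $[x^*,1)^n$. (Their Lemma~2 is written without the
couplings and then applied to $\phi$.) Every $x^*\in(0,1)$ for which $\phi$ has
this property is admissible. To see this, take $\nu=x^*\mathbf 1$, let
$u=p_{b\to i}(\nu)>0$ be one term of a non-constant coordinate, and let $v$ be the
$\oplus$-sum of the others. Multiplying the two messages in $u$ by $s\ge1$ turns
that coordinate into $s^2u\oplus v$. Its second derivative at $s=1$ is
$2u(1-v^2)(1-3uv)/(1+uv)^3$, so concavity forces $3uv\ge1$.

\begin{lemma}\label{lem:ascent}
If $\Spost$ is non-empty, the maximum of $\widehat G$ on $\Spost$ is attained at
a fixed point.
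\end{lemma}

\begin{proof}
The set $\Spost$ is compact. Among the maximizers, choose $\nu$ with the largest
sum of coordinates. Suppose that $\nu_{j\to a}<\phi(\nu)_{j\to a}$, where
$a=\{i,j,k\}$, and raise this one message to $\phi(\nu)_{j\to a}$. The new vector
$\nu'$ lies in $\Spost$, because $\nu'\le\phi(\nu)\le\phi(\nu')$.

The raised message enters $\widehat G$ only through $(F_i-F_a)+(F_k-F_a)$. By
\eqref{eq:cavity},
\[
F_i-F_a=\text{const}
+\log\frac{1+p_{a\to i}\,\phi(\nu)_{i\to a}}{1+p_{a\to i}\,\nu_{i\to a}},
\]
where only $p_{a\to i}$ depends on that message. This is non-decreasing in
$p_{a\to i}$, since $\phi(\nu)_{i\to a}\ge\nu_{i\to a}$. The same holds for
$F_k-F_a$. Thus $\widehat G(\nu')\ge\widehat G(\nu)$, which contradicts the
choice of $\nu$.
\end{proof}

\begin{lemma}\label{lem:unique}
If $x^*$ is admissible, every fixed point $\mu\in[x^*,1)^n$ equals $\nu^*$.
\end{lemma}

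\begin{proof}
We know that $\mu\le\nu^*$. Suppose that $t=\max_e\nu^*_e/\mu_e>1$, and let $e$
attain the maximum. Then $\phi_e$ is non-constant. Its two groups give
$\mu_e=u\oplus v$ with $3uv\ge1$, and $\nu^*_e=u^*\oplus v^*$. Each term of
\eqref{eq:bp} at $\mu$ is at least $t^{-2}$ times its value at $\nu^*$. So
$u^*\le t^2u$ and $v^*\le t^2v$ by \eqref{eq:scale}. For $1<s\le t$,
\[
1+s^4uv-s(1+uv)=(s-1)\big((s+s^2+s^3)uv-1\big)>0,
\]
and therefore
\[
\frac{s^2u+s^2v}{1+s^4uv}<s\mu_e\le\nu^*_e<1 .
\]
The left side would equal $1$ if $s^2u=1$ or $s^2v=1$. Hence $t^2u<1$ and
$t^2v<1$, and we get $\nu^*_e\le t^2u\oplus t^2v<t\mu_e=\nu_e^*$, a
contradiction.
\end{proof}

\begin{theorem}\label{thm:standard}
Suppose that $x^*$ is admissible and that $[x^*,1)^n$ contains a fixed point.
Then the limit $\nu^*$ of generalized BP from the all-ones messages is the only
fixed point in that set, and
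\[
\widehat G(\nu^*)=\max_{\nu\in\Spost}\widehat G(\nu).
\]
\end{theorem}

\begin{proof}
The given fixed point lies in $\Spost$. By Lemma~\ref{lem:ascent}, the maximum is
attained at a fixed point in $[x^*,1)^n$. By Lemma~\ref{lem:unique}, every such
fixed point is $\nu^*$.
\end{proof}

\begin{remark}
The threshold cannot be dropped from Theorem~\ref{thm:standard}. Take the seven
lines of the Fano plane as triangles, with $h_i=0$ and $\theta_a=4/(3\sqrt3)$.
The iterates are constant vectors, and $\frac{\sqrt3}{2}y\mathbf 1$ is a fixed
point exactly when $y=0$ or $y^4-4y+3=(y-1)^2(y^2+2y+3)=0$. So
$\nu^*=\frac{\sqrt3}{2}\mathbf 1$. Every $p_{a\to i}(\nu^*)$ equals $1/\sqrt3$,
so $x^*=\sqrt3/2$ is admissible. But the fixed point $0$ has
\[
\widehat G(0)=7\log2>7\log\tfrac{16}{9}=\widehat G(\nu^*).
\]
Thus $\nu^*$ need not maximize the standard Bethe free energy globally, even under
the hypotheses of Theorem~\ref{thm:standard}. This is the metastability of the
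three-spin ferromagnet described by \citet{franz}.
\end{remark}

\end{document}
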